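# Acceleration on the orthogonal manifold without a momentum buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The landing algorithm minimizes a function over orthogonal matrices with iterates that are only nearly orthogonal. It stores $p^2$ numbers for a point with $p(p-1)/2$ degrees of freedom, and treats the surplus as an error. We ask whether this surplus can reduce the number of iterations, and show that it can. Tilting each step slightly out of the tangent space records the velocity in the orthogonality error. The resulting algorithm keeps only its current iterate, has constant parameters, and costs three matrix multiplications per step, as landing does. It is globally convergent, and its local complexity scales as $\sqrt\kappa$ instead of $\kappa$, where $\kappa$ is the condition number. We then find all compact submanifolds of Euclidean space on which a smooth memoryless rule can accelerate: they are those whose tangent bundle is isomorphic to a subbundle of the normal bundle. On these manifolds the optimal local rate is the heavy-ball rate. On all others, in any dimension, one iteration is worth at most six gradient steps in the worst case.

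## 1 Introduction

Given a smooth function $f:\mathbb R^{p\times p}\to\mathbb R$ with $p\ge2$, we study first-order methods for
$$\min_{X\in\mathcal O_p}f(X),\qquad \mathcal O_p=\{X\in\mathbb R^{p\times p}\mid XX^\top=I_p\}.\tag{1}$$
Riemannian algorithms use a retraction to return to $\mathcal O_p$ after each step [3]. The landing algorithm of Ablin and Peyré [1] does not: its iterates are orthogonal only in the limit, and a step needs only matrix multiplications. It has since been extended to the Stiefel manifold [2] and to general constraints [8, 14], and modified to stay closer to the manifold [10].

In these works, leaving the manifold makes the steps cheaper but does not make them fewer. Near a minimizer with condition number $\kappa$, landing takes on the order of $\kappa$ iterations per digit of accuracy [1, 16], like Riemannian gradient descent. Accelerated methods [4, 11, 15] and momentum variants of landing [1, 22] carry a second matrix between iterations. Other fast methods need second derivatives [20] or a schedule of step-sizes [21].

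An infeasible iterate, however, holds more information than a feasible one. The error $XX^\top-I_p$ has $p(p+1)/2$ free entries, which is more than the dimension of $\mathcal O_p$. *Can a fixed rule that remembers only its current iterate converge faster because it is infeasible?*

We give two answers. The first is the **tilted landing algorithm**, which keeps its momentum in $XX^\top-I_p$. It has the same state and the same number of matrix multiplications as landing, and takes on the order of $\sqrt\kappa$ iterations per digit (Propositions 2 and 3).

The second, our main result, is an exact criterion for any compact submanifold (Proposition 4). Acceleration is possible if and only if the tangent bundle embeds in the normal bundle. Counting dimensions does not settle the matter. The unitary group and the complex Grassmannian of half-dimensional subspaces both have codimension equal to their dimension, and only the first admits acceleration.

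The closest lower bounds are Euclidean. Arjevani, Shalev-Shwartz and Shamir [5] study stationary methods that keep a whole number of past iterates and have simultaneously triangularizable coefficients. The works [18, 19] prove that Polyak's heavy-ball rate [13] is optimal among linear time-invariant methods, using Tannenbaum's solution of the gain margin problem [17]. We borrow its conformal mapping argument. Our criterion needs a further fact: acceleration is lost as soon as *one* direction goes unrecorded at *one* point, however the coordinates are coupled.

Section 2 defines memoryless methods. Section 3 presents the algorithm, its convergence and the criterion. Section 4 applies the criterion to standard manifolds.

**Notation**: $\mathrm{Skew}_p$ and $\mathrm{Sym}_p$ are the spaces of skew-symmetric and symmetric matrices, and $\mathrm{Skew}$, $\mathrm{Sym}$ are the orthogonal projections onto them. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. For $x$ in a submanifold $\mathcal M\subset\mathbb R^d$, the tangent and normal spaces are $T_x$ and $N_x$, and $\Pi_x$ is the orthogonal projector onto $T_x$.

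Arguments that are only outlined in the text are proved in full in Appendix A.

## 2 Preliminaries

### 2.1 The landing algorithm

At $X\in\mathcal O_p$, tangent vectors have the form $AX$ with $A\in\mathrm{Skew}_p$, and normal vectors have the form $SX$ with $S\in\mathrm{Sym}_p$. The relative gradient of $f$ is $\psi(X)=\mathrm{Skew}(\nabla f(X)X^\top)$. With $\Delta_k=X_kX_k^\top-I_p$, the landing algorithm reads
$$X_{k+1}=X_k-\eta\big(\psi(X_k)+\lambda\Delta_k\big)X_k.\tag{2}$$

Let $X_*\in\mathcal O_p$ satisfy $\psi(X_*)=0$. To first order in $(A,S)$,
$$\psi\big((I_p+A+S)X_*\big)=\mathcal H(A)+\mathcal C(S).\tag{3}$$
Here $\mathcal H$ is the Riemannian Hessian in the coordinate $A$ [1, Prop. 2], and
$$\mathcal C(S)=\mathrm{Skew}\big(\nabla^2f(X_*)[SX_*]X_*^\top+\nabla f(X_*)X_*^\top S\big).$$

### 2.2 Memoryless methods and their rate

Let $\mathcal M\subset\mathbb R^d$ be a compact smooth submanifold without boundary, of dimension $n\ge1$. Fix $0<\mu<L\le K$, and set
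$$\kappa=\frac L\mu,\qquad \rho_{\rm GD}=\frac{\kappa-1}{\kappa+1},\qquad \rho_{\rm HB}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
A pair $(f,x_*)$ is an *admissible problem* if:

- $f$ is $C^2$ and $x_*$ is a critical point of $f|_{\mathcal M}$;
- the Riemannian Hessian at $x_*$ has its spectrum in $[\mu,L]$;
- $\|\nabla f(x_*)\|\le K$ and $\|\nabla^2f(x_*)\|_2\le K$.

**Definition 1.** A *memoryless method* is an iteration $x_{k+1}=\Phi(x_k,\nabla f(x_k))$, where $\Phi(x,g)\in\mathbb R^d$ is $C^1$ for $x$ near $\mathcal M$ and $g\in\mathbb R^d$. It has *rate* $r\in(0,1)$ if, for every admissible problem, there is a constant $C$ such that
$$\|x_k-x_*\|\le Cr^k\|x_0-x_*\|\tag{4}$$
for all $k$ and all $x_0\in\mathcal M$ close enough to $x_*$. We let $\rho(\mathcal M)$ be the infimum of the rates of all memoryless methods.

The map $\Phi$ may depend on $\mathcal M,\mu,L,K$, and its cost is unrestricted. Auxiliary variables that vanish at the solution fit this definition: with $e$ of them, replace $\mathcal M$ by $\mathcal M\times\{0\}\subset\mathbb R^{d+e}$.

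For upper bounds we use a standard fact. If the Jacobian of an iteration at a fixed point $x_*$ has spectral radius less than $r$, then (4) holds for all nearby $x_0$, on or off $\mathcal M$. To see this, choose a norm in which the Jacobian has norm less than $r$.

The usual formulas on $\mathcal O_p$ are too symmetric to accelerate.

**Proposition 1** (No equivariant acceleration). *Let $\Phi$ be a memoryless method on $\mathcal O_p$ with rate $r$. Suppose that $\Phi(QXQ^\top,QGQ^\top)=Q\Phi(X,G)Q^\top$ for every signed permutation matrix $Q$. Then $r\ge\rho_{\rm GD}$.*

This covers every fixed formula built from $X$ and $G$ by linear combinations, products and transposes. Examples are (2) and the constant-parameter gradient versions of [7, 10]. To do better, we will use the order of the coordinates.

## 3 The tilted landing algorithm

Define the linear map $\mathcal J$ by
$$(\mathcal JM)_{ij}=\mathrm{sign}(j-i)\,M_{ij}.$$
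It sends $\mathrm{Skew}_p$ isometrically into $\mathrm{Sym}_p$, sends $\mathrm{Sym}_p$ into $\mathrm{Skew}_p$, and satisfies $\mathcal J^2V=V$ for $V\in\mathrm{Skew}_p$.

The algorithm has a step-size $\eta>0$, a momentum parameter $\beta\in(0,1)$ and a tilt $\varepsilon>0$. Let $\mathrm{clip}$ be the projection onto the Frobenius ball of radius $\varepsilon^2$ centered at $0$. One iteration is
$$\boxed{\begin{aligned}P_k&=\mathrm{clip}\big(\mathcal J\Delta_k/(2\varepsilon)\big),\\ V_k&=\beta P_k-\eta\,\psi(X_k),\\ X_{k+1}&=\big(I_p-\tfrac12\Delta_k+V_k+\varepsilon\mathcal JV_k\big)X_k.\end{aligned}}\tag{5}$$

The term $-\frac12\Delta_k$ is the landing term with $\eta\lambda=\frac12$, which is a Newton–Schulz correction. It erases the current error to first order. The term $\varepsilon\mathcal JV_k$ then writes a new one, $\Delta_{k+1}\approx2\varepsilon\mathcal JV_k$, from which the next iteration reads $P_{k+1}\approx V_k$. Clipping is inactive near $\mathcal O_p$ and serves only for global convergence.

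**Computational cost** The matrices $P_k$ and $V_k$ are computed from $X_k$ and $\nabla f(X_k)$, so only $X_k$ is kept between iterations. The three matrix multiplications are $X_kX_k^\top$, $\nabla f(X_k)X_k^\top$ and the final product, as in (2). Everything else costs $O(p^2)$.

**The unitary group** For complex matrices, multiplication by $i$ sends skew-Hermitian matrices to Hermitian ones. We can therefore write with $i$ and read with $-i$, using conjugate transposes throughout. Without clipping, (5) becomes
$$X_{k+1}=X_k-\Big(\eta(1+i\varepsilon)\,\psi(X_k)+\tfrac12\big(1-\beta+i\beta/\varepsilon\big)\Delta_k\Big)X_k.$$
This is the landing algorithm (2) with complex hyper-parameters. Proposition 2 holds for it with the same proof.

### 3.1 Local convergence

**Proposition 2** (Local convergence). *Take $\beta=(1-\sqrt{\eta\mu})^2$.*

*(i) If $\eta\le1/L$ and $\varepsilon\le\frac1{20K}\sqrt{\mu/\eta}$, then (5) has rate $1-\frac12\sqrt{\eta\mu}$.*

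*(ii) Let $r\in(\rho_{\rm HB},1)$. If $\eta=4/(\sqrt L+\sqrt\mu)^2$ and $\varepsilon\le(r-\rho_{\rm HB})^2/(4\eta K)$, then (5) has rate $r$.*

*In both cases, (4) also holds for starting points near $X_*$ that are not orthogonal.*

*Outline.* The linearization of (5) is the heavy-ball recursion. Since the gradient is evaluated off the manifold, its momentum coefficient is perturbed by an operator of norm at most $2K\eta\varepsilon$. We bound the effect of this perturbation on the eigenvalues.

With $\eta=1/L$, the rate in (i) is $1-1/(2\sqrt\kappa)$. When $K$ is comparable to $L$, a tilt of order $\kappa^{-1/2}$ suffices.

### 3.2 Global convergence

Away from the solution, the stored velocity is polluted by the second-order error of the previous step, amplified by $1/\varepsilon$. Clipping controls this effect.

**Proposition 3** (Global convergence). *There are absolute constants $c,C>0$ with the following property. Let $f$ be $C^3$, with its first three derivatives bounded in norm by $K$ on $\{\|X\|_2\le2\}$, and let $f_*=\min_{\mathcal O_p}f$. Take $X_0\in\mathcal O_p$ and*
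$$\eta\le c/K,\qquad \tfrac12\le\beta<1,\qquad \varepsilon\le c(1-\beta).$$
*Then $\|\Delta_k\|\le\frac12$ for all $k$, and $s_k=\eta\|\psi(X_k)\|+\|\Delta_k\|$ satisfies*
$$(1-\beta)\sum_{k\ge0}s_k^2+\sum_{k:\ s_k>C\varepsilon^2}s_k^2\ \le\ C\eta\,\big(f(X_0)-f_*\big).\tag{6}$$
*In particular, every accumulation point is an orthogonal matrix and a critical point of (1).*

*If moreover $\beta=(1-\sqrt{\eta\mu})^2$ and some accumulation point $X_*$ has Riemannian Hessian at least $\mu$, then $\|X_k-X_*\|=O\big((1-\frac12\sqrt{\eta\mu})^k\big)$.*

*Outline.* We follow a modified energy of the kind used for leapfrog integrators [9]. Friction dissipates it when the steps are short, and clipping dissipates it when they are long. Together they dominate the reading errors.

Above the level $C\varepsilon^2$, the bound (6) has the same form as the guarantee for landing in [2]. Below that level it loses a factor $1/(1-\beta)$. A single choice of constant parameters gives both global convergence and a local complexity of order $\sqrt{K/\mu}$. As in [4], the acceleration sets in after an initial phase.

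### 3.3 Which manifolds allow acceleration?

The map $AX\mapsto(\mathcal JA)X$ injects each tangent space of $\mathcal O_p$ into the normal space. This is the property that decides the general case.

**Proposition 4** (Criterion for acceleration). *Consider the condition*

$(\star)$ *there are injective linear maps $J_x:T_x\to N_x$ that depend continuously on $x\in\mathcal M$.*

*If $(\star)$ holds, then*
$$\rho(\mathcal M)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
*If $(\star)$ fails, then*
$$\Big(\frac{\kappa-1}{\kappa+1}\Big)^6\le\rho(\mathcal M)\le\frac{\kappa-1}{\kappa+1}.$$

*Outline.* Under $(\star)$ we imitate (5). Conversely, any method defines continuous maps $B_x:T_x\to N_x$, which give the normal displacement caused by a tangent gradient. If $(\star)$ fails, some $B_x$ annihilates a vector $v\ne0$. A gradient along $v$ then builds up no momentum, so its effect over many steps is determined by its effect in one step. Stability limits the one-step gain to $O(1/L)$, while the rate $r$ requires a long-run gain of order at least $(1-r)/\mu$. Hence $1-r=O(1/\kappa)$. Both estimates follow from the Schwarz–Pick lemma, with constants independent of the dimension.

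The lower bounds persist if $\Phi$ also receives the value of $f$. They also persist if the gradient is evaluated at a point $y(x_k)$, where $y$ is $C^1$ and fixes $\mathcal M$ pointwise, as in Nesterov's method.

## 4 Examples

Condition $(\star)$ requires $d\ge2n$. Between $2n$ and $3n$, the answer depends on the topology.

**Proposition 5** (Standard manifolds).

*(i) The Stiefel manifold $\{X\in\mathbb R^{m\times p}\mid X^\top X=I_p\}$, with $m\ge\max(p,2)$, satisfies $(\star)$ if and only if $m\le p+1$.*

*(ii) The sphere $S^n\subset\mathbb R^{n+1}$ with $e$ auxiliary variables satisfies $(\star)$ if and only if $e\ge n$, or $e=n-1$ and $n\in\{1,3,7\}$.*

*(iii) The Grassmannian of rank-$p$ projectors, in the space of Hermitian $2p\times2p$ matrices, has $d=2n$ and fails $(\star)$.*

*(iv) If $d\ge3n$, then $(\star)$ holds. This is sharp: when $n\ge2$ is a power of two, every embedding of $\mathbb{RP}^n$ with $d<3n$ fails $(\star)$.*

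*Proof.* (i) The dimension minus the codimension is $p(m-p-1)$, so $m\le p+1$ is necessary. For $m=p$, use $\mathcal J$. For $m=p+1$, the manifold is diffeomorphic to the Lie group $SO(p+1)$, so its tangent bundle is trivial. The normal bundle $\{XS\mid S\in\mathrm{Sym}_p\}$ is trivial of the same rank.

(ii) The normal bundle is trivial of rank $e+1$. If $e\ge n$, use the inclusion $T_x\subset\mathbb R^{n+1}$. If $e<n-1$, the rank is too small. If $e=n-1$, then $(\star)$ says that $S^n$ is parallelizable, which holds exactly for $n\in\{1,3,7\}$ [6].

(iii) Here $n=2p^2$ and $d=4p^2$, so $(\star)$ would make the tangent and normal bundles isomorphic. The trace is constant on the manifold, so the identity matrix is a nowhere vanishing normal field. There is no nowhere vanishing tangent field, because the Euler characteristic is $\binom{2p}p\ne0$.

(iv) The non-injective maps $T_x\to N_x$ form a finite union of submanifolds of codimension at least $d-2n+1>n$. By transversality, a generic section avoids them.

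For sharpness, $(\star)$ gives a bundle $R$ of rank $d-2n$ such that $T\oplus T\oplus R$ is trivial. We adapt the classical non-immersion argument [12, §4]. The total Stiefel–Whitney class of $\mathbb{RP}^n$ is $(1+t)^{n+1}\in\mathbb F_2[t]/(t^{n+1})$. Since $n$ is a power of two, $(1+t)^{2n}=1$ in this ring. Therefore
$$w(R)=(1+t)^{-2n-2}=(1+t^2)^{-1}=1+t^2+\dots+t^n.$$
Thus $w_n(R)\ne0$, and $d-2n\ge n$. ∎

In Euclidean space, acceleration uses $2n$ numbers: a position and a velocity. Part (iv) shows that on a manifold it can require $3n$.

**Discussion** Infeasibility can lower the number of iterations as well as their cost, and $(\star)$ says exactly when. The lower bound concerns one smooth rule that must work for every minimizer. It does not cover step-size schedules [21] or rules that switch discontinuously between charts, and we have not determined the best possible exponent in place of $6$. All results are in exact arithmetic, and we report no experiments. Reading the velocity amplifies rounding errors by a factor of order $1/\varepsilon$, so the behavior of (5) in low precision and with stochastic gradients remains to be studied.

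## A Proofs

### A.1 First order expansion of a memoryless method

Let $\Phi$ have rate $r$. Fix $x_*\in\mathcal M$, and write $T,N,\Pi$ for $T_{x_*},N_{x_*},\Pi_{x_*}$. For a symmetric operator $H$ on $T$ with spectrum in $[\mu,L]$, let
$$f_H(x)=\tfrac12\langle\Pi(x-x_*),H\Pi(x-x_*)\rangle.$$
Since $\nabla f_H(x_*)=0$, the Riemannian Hessian at $x_*$ is $H$, and $(f_H,x_*)$ is admissible.

Taking $x_0=x_*$ in (4) gives $\Phi(x_*,0)=x_*$. This holds at every point of $\mathcal M$, so $\partial_x\Phi(x_*,0)$ is the identity on $T$. In the decomposition $T\oplus N$, write
$$\partial_x\Phi(x_*,0)=\begin{pmatrix}I&F_1\\0&F_2\end{pmatrix},\qquad \partial_g\Phi(x_*,0)|_T=-\begin{pmatrix}D\\B\end{pmatrix}.$$
The map $B=B_{x_*}:T\to N$ depends continuously on $x_*$. The Jacobian of the iteration for $f_H$ is
$$\mathcal A(H)=\begin{pmatrix}I-DH&F_1\\-BH&F_2\end{pmatrix}.\tag{7}$$

Letting $x_0$ tend to $x_*$ along $\mathcal M$ in (4) gives $\|\mathcal A(H)^ka\|\le Cr^k\|a\|$ for $a\in T$. Hence $\mathcal A(H)$ has spectral radius at most $r$ on the smallest invariant subspace containing $T$. This subspace is $T\oplus N_0$, where $N_0$ is the smallest $F_2$-invariant subspace containing the range of $B$. It does not depend on $H$.

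From now on we restrict (7) to $T\oplus N_0$. Then *$\mathcal A(H)$ has spectral radius at most $r$ for every symmetric $H$ with spectrum in $[\mu,L]$.*

The two variants mentioned after Proposition 4 lead to the same conclusion. The value of $f_H$ is of second order at $x_*$ and does not enter the Jacobian. If the gradient is evaluated at $y(x)$, take for $N$ the kernel of the projector $\Pi\,\partial y(x_*)$. These kernels form a bundle isomorphic to the normal bundle, and (7) is unchanged.

### A.2 Proof of Proposition 1

Apply A.1 at $I_p$. The map $B:\mathrm{Skew}_p\to\mathrm{Sym}_p$ commutes with conjugation by signed permutations. Let $E_{ij}$ be the matrix units, with $i\ne j$. Conjugating by diagonal sign matrices shows that $B(E_{ij}-E_{ji})$ is a multiple of $E_{ij}+E_{ji}$. Exchanging $i$ and $j$ negates $E_{ij}-E_{ji}$ and fixes $E_{ij}+E_{ji}$, so the multiple is zero.

Thus $B=0$, $N_0=\{0\}$ and $\mathcal A(H)=I-DH$. If $\nu$ is an eigenvalue of $D$, the choices $H=\mu I$ and $H=LI$ give
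$$L-\mu=|L(1-\mu\nu)-\mu(1-L\nu)|\le r(L+\mu).\qquad∎$$

### A.3 A perturbed heavy-ball recursion

**Lemma 1.** *Let $H$ be symmetric with spectrum in $[\mu,L]$, and let $\|E\|_2\le\tau$. Set $q=1-\sqrt{\eta\mu}$ and $\beta=q^2$, and consider the linear map*
$$(a,u)\mapsto(a+u^+,u^+),\qquad u^+=(\beta I+E)u-\eta Ha.\tag{8}$$

*(i) If $\eta\le1/L$ and $\tau\le(1-q)/10$, its spectral radius is less than $(1+q)/2$.*

*(ii) If $\eta=4/(\sqrt L+\sqrt\mu)^2$, then $q=\rho_{\rm HB}$. If also $q<r<1$ and $\tau\le(r-q)^2/2$, its spectral radius is less than $r$.*

*Proof.* Let $(a,u)$ be an eigenvector with eigenvalue $z\ne0$. Then $u=(z-1)a/z$, so $a\ne0$, and
$$\big((z-\beta)(z-1)I+z\eta H\big)a=(z-1)Ea.$$
In both cases the spectrum of $\eta H$ lies in $[(1-q)^2,(1+q)^2]$. For each eigenvalue $h$ of $H$, the polynomial $z^2-(1+\beta-\eta h)z+\beta$ therefore factors as $(z-\zeta)(z-\bar\zeta)$ with $|\zeta|=q$. The matrix on the left is normal, so for one such $\zeta$,
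$$|z-\zeta|\,|z-\bar\zeta|\le\tau|z-1|.\tag{9}$$

(i) Here $\mathrm{Re}\,\zeta\ge0$, so $|\zeta-q|\le\sqrt2\,|\mathrm{Im}\,\zeta|$. Suppose that $|z|\ge(1+q)/2$, and label the roots so that $\ell:=|z-\bar\zeta|\ge|z-\zeta|$. Then $|z-\zeta|\ge(1-q)/2$ and $\ell\ge|\mathrm{Im}\,\zeta|$. Hence
$$|z-1|\le|z-\zeta|+|\zeta-q|+(1-q)\le(3+\sqrt2)\,\ell.$$
Now (9) gives $|z-\zeta|\le(3+\sqrt2)\tau<(1-q)/2$, a contradiction.

(ii) If $|z|\ge r$, then (9) gives
$$\tau\ge\frac{(|z|-q)^2}{1+|z|}\ge\frac{(r-q)^2}{1+r}>\frac{(r-q)^2}2,$$
a contradiction. ∎

### A.4 Proof of Proposition 2

The point $X_*$ is fixed by (5), and clipping is inactive near it. Write $X=(I_p+A+S)X_*$. To first order $\Delta=2S$, and by (3) the iteration maps $(A,S)$ to $(A+V,\varepsilon\mathcal JV)$, where
$$V=\frac\beta\varepsilon\mathcal JS-\eta\mathcal H(A)-\eta\,\mathcal C(S).$$
The range of this Jacobian lies in the subspace $\{(A,\varepsilon\mathcal Ju)\mid A,u\in\mathrm{Skew}_p\}$, which therefore carries all its nonzero eigenvalues. On this subspace it is (8), with $H=\mathcal H$ and $E=-\eta\varepsilon\,\mathcal C\mathcal J$. Since $\|\mathcal C\|_2\le2K$, Lemma 1 applies with $\tau=2K\eta\varepsilon$. ∎

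### A.5 Proof of Proposition 3

All constants in $O(\cdot)$ are absolute and independent of $c\le\frac14$, which is chosen small at the end. Set
$$\gamma=1-\beta,\qquad v_k=\|V_k\|,\qquad d_k=\|\Delta_k\|,\qquad m_k=\max_{0\le j\le k}2^{j-k}v_j.$$
With $m_{-1}=0$, we have $m_{k-1}\le2m_k$. On $\{\|X\|_2\le2\}$, the map $\psi$ is bounded by $2K$ and is $3K$-Lipschitz. So whenever $d_k\le\frac12$, we have $v_k\le\varepsilon^2+2c\le3c$.

**Step 1: distance to the manifold.** Suppose that $d_k\le\frac12$, and write $X_k=(I_p+\Delta_k)^{1/2}U_k$ with $U_k\in\mathcal O_p$. Expanding the square root in (5) gives
$$X_{k+1}=\big(I_p+V_k+\varepsilon\mathcal JV_k+O(v_k^2+d_k^2)\big)U_k,\qquad \Delta_{k+1}=2\varepsilon\mathcal JV_k+O(v_k^2+d_k^2).\tag{10}$$
Thus $d_{k+1}\le C_1(\varepsilon v_k+v_k^2+d_k^2)$ for an absolute constant $C_1\ge1$.

We claim that $d_k\le2C_1(\varepsilon m_{k-1}+m_{k-1}^2)$ and $d_k\le1/(8C_1)$ for all $k$. Both hold for $k=0$. If they hold up to $k$, then
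$$C_1d_k^2\le d_k/8\le C_1(\varepsilon m_k+m_k^2),$$
which gives the first bound at $k+1$. The second follows for small $c$, because $m_k\le3c$.

In particular $d_k\le\frac12$ for all $k$, and $d_k=O(\varepsilon m_k+m_k^2)$. Taking the polar factor in (10), we get
$$U_{k+1}=e^{\Omega_k}U_k,\qquad \Omega_k\in\mathrm{Skew}_p,\qquad \Omega_k=V_k+O(m_k^2).$$

**Step 2: the reading error.** Write $\mathrm{clip}(V_k)=\theta_kV_k$, where $\theta_k=1$ if $v_k\le\varepsilon^2$ and $\theta_k=\varepsilon^2/v_k$ otherwise. The map $\mathrm{clip}$ is $1$-Lipschitz and bounded by $\varepsilon^2$, so (10) gives
$$e_k:=\|P_{k+1}-\theta_kV_k\|=O\big(\min(m_k^2/\varepsilon,\ \varepsilon^2)\big).\tag{11}$$
The minimum is at most the geometric mean $\sqrt\varepsilon\,m_k$. Since $P_0=0$, both $P_k$ and $P_{k+1}$ are $O(m_k)$.

Let $g_k=\eta\psi(U_k)$. Then
$$g_k=\beta P_k-V_k+O(d_k)=O(m_k),\qquad \|g_{k+1}-g_k\|\le3c\|\Omega_k\|.\tag{12}$$

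**Step 3: the energy.** Define
$$\mathcal E_k=(1+\beta)\,\eta\big(f(U_k)-f_*\big)-\beta\langle g_k,P_k\rangle+\beta\|P_k\|^2.$$
By Taylor's formula, $\eta f_*\le\eta f(e^{-g_k}U_k)\le\eta f(U_k)-(1-c)\|g_k\|^2$. The last two terms of $\mathcal E_k$ sum to at least $-\frac14\|g_k\|^2$. Hence $\mathcal E_k\ge0$.

Fix $k$ and omit that index. Put
$$h=\langle g_{k+1}-g,V\rangle,\qquad R=\varepsilon m^2+m^3+me.$$
By (12), $h\le v^2/2+O(m^3)$ for small $c$. The function $t\mapsto\eta f(e^{t\Omega}U)$ has derivative $\eta\langle\psi(e^{t\Omega}U),\Omega\rangle$ and third derivative $O(m^3)$. The trapezoidal rule gives
$$\eta f(U_{k+1})-\eta f(U)=\tfrac12\langle g+g_{k+1},\Omega\rangle+O(m^3)=\langle g,V\rangle+\tfrac h2+O(m^3).$$
Replacing $P_{k+1}$ by $\theta V$ changes $\mathcal E_{k+1}$ by $O(me)$. Collecting terms,
$$\begin{aligned}\mathcal E_{k+1}-\mathcal E_k={}&\langle g,V+\beta P\rangle+\tfrac\gamma2h+\beta\big(v^2-\|P\|^2\big)\\&+\beta(1-\theta)\big[\langle g,V\rangle+h-(1+\theta)v^2\big]+O(R).\end{aligned}$$

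By (12), the first line on the right equals
$$-\gamma v^2-\beta\gamma\|P\|^2+\tfrac\gamma2h+O(R)\le-\tfrac34\gamma v^2+O(R).$$
If $\theta<1$, then $v>\varepsilon^2\ge\|P\|$, so $\langle g,V\rangle\le O(R)$ by (12). The bracket is then at most $-v^2/2+O(R)$. If $v>2\varepsilon^2$, we also have $\beta(1-\theta)\ge\frac14$. Therefore
$$\mathcal E_{k+1}-\mathcal E_k\le-\tfrac18\phi(v)+O(R),\qquad \phi(t):=t^2\big(\gamma+\mathbf 1_{t>2\varepsilon^2}\big).\tag{13}$$

**Step 4: absorbing the remainder.** Each term of $R$ is $O(\sqrt c)\,\phi(m)$:

- We have $\varepsilon m^2\le c\gamma m^2\le c\,\phi(m)$.
- If $m\le2\varepsilon^2$, then $m^3\le2c\gamma m^2\le2c\,\phi(m)$. Otherwise $m^3\le3c\,m^2\le3c\,\phi(m)$.
- For $me$, use (11). If $m\le\varepsilon^2/\sqrt c$, then $m^3/\varepsilon\le\sqrt c\,\gamma m^2\le\sqrt c\,\phi(m)$. Otherwise $m>2\varepsilon^2$, and $\varepsilon^2m\le\sqrt c\,m^2\le\sqrt c\,\phi(m)$.

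Since $\phi(t/2)\le\phi(t)/4$, we have $\phi(m_k)\le\sum_{j\le k}4^{j-k}\phi(v_j)$. So for every $l$,
$$\sum_{k\le l}\phi(m_k)\le\frac43\sum_{k\le l}\phi(v_k).$$
For small $c$, summing (13) and using $\mathcal E_k\ge0$ now gives
$$\frac1{16}\sum_{k\ge0}\phi(v_k)\le\mathcal E_0\le2\eta\big(f(X_0)-f_*\big).$$
Finally, $s_k\le\|P_k\|+v_k+d_k\le C_2m_k$ for an absolute constant $C_2$. Hence $s_k^2(\gamma+\mathbf 1_{s_k>2C_2\varepsilon^2})\le C_2^2\phi(m_k)$, and (6) follows.

**Step 5: the eventual rate.** The Riemannian Hessian at $X_*$ has norm at most $2K$, so the problem is admissible with both $L$ and $K$ replaced by $3K$. For small $c$, we have $\eta\le1/(3K)$ and
$$\varepsilon\le2c\sqrt{\eta\mu}\le\frac1{60K}\sqrt{\mu/\eta}.$$
The iterates enter every neighborhood of $X_*$, so Proposition 2(i) applies from some iterate on. ∎

### A.6 A dimension-free bound on stable gains

**Lemma 2.** *Let $M\in\mathbb R^{m\times m}$, $U\in\mathbb R^{m\times n}$ and $W\in\mathbb R^{n\times m}$. Suppose that $M+USW$ has spectral radius at most $1$ for every symmetric $S$ with $\|S\|_2\le1$. Then:*

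*(i) $|t\,x^\top W(I-tM)^{-1}Ux|\le2t/(1+t^2)$ for every unit vector $x$ and every $t\in(0,1)$;*

*(ii) $\|WU\|_2\le\sqrt6$.*

*Proof.* Take a unit vector $x$ and a symmetric $S$ with $\|S\|_2\le1$ and $Sx=0$. The function
$$h(z)=z\,x^\top W\big(I-z(M+USW)\big)^{-1}Ux$$
is holomorphic in the unit disc. For $s\in[-1,1]$, the matrix $S+sxx^\top$ is also symmetric of norm at most $1$. So for $|z|<1$,
$$0\ne\det\big(I-z(M+U(S+sxx^\top)W)\big)=\det\big(I-z(M+USW)\big)\,\big(1-s\,h(z)\big).$$
Thus $h$ omits $(-\infty,-1]\cup[1,\infty)$. The map $\omega\mapsto2\omega/(1+\omega^2)$ sends the disc conformally onto the complement of these two rays. Hence $h=2\omega/(1+\omega^2)$, where $\omega(z)=\omega_1z+\omega_2z^2+\cdots$ maps the disc into itself.

(i) Take $S=0$. For $t\in(0,1)$, the value $h(t)$ is real, and so is $\omega(t)$. The Schwarz lemma gives $|\omega(t)|\le t$, and the bound follows.

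(ii) Let $Q=WU$. Comparing Taylor coefficients,
$$2\omega_1=x^\top Qx,\qquad 2\omega_2=x^\top WMUx+x^\top QSQx.$$
The Schwarz–Pick lemma, applied to $\omega(z)/z$, gives $|\omega_2|\le1-|\omega_1|^2$. If $n=1$, this already yields $|Q|\le2$. Otherwise take $S=yy^\top$ and then $S=-yy^\top$, for a unit vector $y\perp x$. Subtracting the two values of $\omega_2$ gives
$$|(x^\top Qy)(y^\top Qx)|\le2-\tfrac12(x^\top Qx)^2.\tag{14}$$

Choose a plane containing a pair of leading left and right singular vectors of $Q$. The compression $Q'$ of $Q$ to this plane has $\|Q'\|_2=\|Q\|_2$. Let $a=\|\mathrm{Sym}(Q')\|_2$ and $b=\|\mathrm{Skew}(Q')\|_2$. Take an orthonormal eigenbasis $(x,y)$ of $\mathrm{Sym}(Q')$ with $|x^\top Qx|=a$. Then $x^\top Qy=-y^\top Qx=\pm b$, and (14) reads $a^2/2+b^2\le2$. By the Cauchy–Schwarz inequality,
$$\|Q\|_2\le a+b\le\sqrt3\,\sqrt{a^2/2+b^2}\le\sqrt6.\qquad∎$$

### A.7 Proof of Proposition 4

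**Upper bounds.** Suppose that $(\star)$ holds. By approximation we may take $J$ smooth. Replacing $J$ by $J(J^\top J)^{-1/2}$, we may also take it isometric. For $x$ near $\mathcal M$, let $y$ be its nearest point in $\mathcal M$, and set
$$\Phi(x,g)=y+v+\varepsilon J_yv,\qquad v=\frac\beta\varepsilon J_y^\top(x-y)-\eta\,\Pi_yg.$$

Let $(f,x_*)$ be admissible, with Riemannian Hessian $H$. Then $x_*$ is a fixed point. Write $x=x_*+a+b$ with $a\in T$ and $b\in N$. To first order,
$$y=x_*+a,\qquad x-y=b,\qquad \Pi_y\nabla f(x)=Ha+\Pi\nabla^2f(x_*)b.$$
The range of the Jacobian therefore lies in $\{a+\varepsilon J_{x_*}u\mid a,u\in T\}$. On this subspace it is (8), with $E=-\eta\varepsilon\,\Pi\nabla^2f(x_*)J_{x_*}$ of norm at most $K\eta\varepsilon$. By Lemma 1(ii), every rate $r>\rho_{\rm HB}$ is attained, with a tilt that does not depend on the problem.

Without $(\star)$, take $\Phi(x,g)=y-\eta\Pi_yg$ with $\eta=2/(L+\mu)$. Its Jacobian has range in $T$ and restricts to $I-\eta H$ there. Hence $\rho(\mathcal M)\le\rho_{\rm GD}$.

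**The lower bound on every manifold.** Let $\Phi$ have rate $r$, and use the notation of A.1. We have
$$I-\mathcal A(H)=Z\begin{pmatrix}H&0\\0&I\end{pmatrix},\qquad Z=\begin{pmatrix}D&-F_1\\B&I-F_2\end{pmatrix},\tag{15}$$
and $Z$ is invertible because $r<1$.

Write $H=H_0+\frac{L-\mu}2S$, where $H_0=\frac{L+\mu}2I$ and $S$ is symmetric with $\|S\|_2\le1$. Then $\mathcal A(H)/r=M+USW$, with
$$M=\frac{\mathcal A(H_0)}r,\qquad U=-\frac{L-\mu}{2r}\begin{pmatrix}D\\B\end{pmatrix},\qquad W=\begin{pmatrix}I&0\end{pmatrix}.\tag{16}$$
So Lemma 2 applies. By (15),
$$r\,W(I-rM)^{-1}U=-\frac{L-\mu}2H_0^{-1}=-\rho_{\rm GD}\,I.$$
Lemma 2(i) with $t=r$ gives
$$\frac{2r}{1+r^2}\ge\rho_{\rm GD}=\frac{2\rho_{\rm HB}}{1+\rho_{\rm HB}^2},$$
and so $r\ge\rho_{\rm HB}$. This step is the gain margin argument of [17, 18, 19].

**The lower bound when $(\star)$ fails.** The maps $B_x$ are continuous in $x$, so one of them is not injective. Choose $x_*$ and a nonzero $v\in T$ with $Bv=0$. Lemma 2(ii), applied to (16), gives
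$$\|D\|_2\le\sqrt6\,\frac{2r}{L-\mu}.\tag{17}$$

We apply the lemma a second time, to the resolvent. By (15), the resolvent is affine in $H^{-1}$:
$$(I-\mathcal A(H))^{-1}=\begin{pmatrix}0&0\\0&I\end{pmatrix}Z^{-1}+\begin{pmatrix}I\\0\end{pmatrix}H^{-1}\begin{pmatrix}I&0\end{pmatrix}Z^{-1}.$$
Its eigenvalues lie in the image of $\{|z|\le r\}$ under $z\mapsto1/(1-z)$. This image is the disc of center $1/(1-r^2)$ and radius $r/(1-r^2)$. Moreover, $H^{-1}$ ranges over all operators
$$\frac{L+\mu}{2\mu L}I+\frac{L-\mu}{2\mu L}S,\qquad S=S^\top,\quad\|S\|_2\le1.$$
Subtract the center of the disc from the resolvent and divide by the radius. If $Y$ is the upper left block of $Z^{-1}$, Lemma 2(ii) then gives
$$\|Y\|_2\le\sqrt6\,\frac{2\mu L}{L-\mu}\cdot\frac r{1-r^2}.\tag{18}$$

Since $Bv=0$, we have $Z\binom v0=\binom{Dv}0$, and therefore $YDv=v$. Combining (17) and (18),
$$1\le\|Y\|_2\|D\|_2\le\frac{24\kappa}{(\kappa-1)^2}\cdot\frac{r^2}{1-r^2}.$$
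As $\rho_{\rm GD}^{-2}=1+4\kappa/(\kappa-1)^2$, Bernoulli's inequality gives
$$r^{-2}\le1+6\big(\rho_{\rm GD}^{-2}-1\big)\le\rho_{\rm GD}^{-12}.$$
Hence $r\ge\rho_{\rm GD}^6$. ∎
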